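# A Characterization of Ranking Measures with Consistent Distinguishability, and the Uniqueness of Standard NDCG

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking measure is used to decide which of two ranking functions is better. Wang et al. (2013) required this verdict to be the same on almost all large datasets. They called the property *consistent distinguishability* and proved it for NDCG with logarithmic discount. We determine the verdicts of all ranking measures with this property, without assuming any formula for the measure. First, a complete preference between ranking functions is the verdict of some measure if and only if it is an $F_\sigma$ relation. For complete preferences one number per list is therefore as expressive as any direct comparison of two lists, while for incomplete preferences it is not. Second, we classify the verdicts that survive merging with a common collection and padding with irrelevant items. They are exactly the lexicographic combinations of DCG criteria with power and logarithmic discounts whose exponents are below 1 and satisfy a Müntz condition. Finally, we prove a uniqueness theorem. If such a measure is monotone and favors the top of the list by a bounded factor, it gives the same verdict as standard NDCG on every pair of ranking functions with different relevance curves.

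## 1 Introduction

Search engines and recommender systems are trained and compared with the help of a ranking measure, which turns a ranked list into a number. Many measures are in use, and they often disagree. One of the most common is Normalized Discounted Cumulative Gain (NDCG) [9], a normalized weighted sum of relevance labels. *Standard* NDCG gives rank $r$ the weight $1/\log(1+r)$.

Wang, Wang, Li, He, Liu and Chen [19] studied NDCG as the number of items grows. They found that standard NDCG tends to 1 for every ranking function. Even so, of two ranking functions with different Hölder continuous relevance curves, the same one wins on almost all large datasets. They also examined the discounts $r^{-\beta}$ and located a change of behavior at $r^{-1}$.

These results show that standard NDCG passes a test. They do not say what else passes it, and they take the weighted sum for granted. Three questions remain.

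- Which preferences between ranking functions can a measure with consistent distinguishability express? Is anything lost by reducing each list to one number?
- Is there a reason to use a weighted sum, and to use powers and logarithms as its weights?
- Are there requirements that force the verdicts of standard NDCG?

Axiomatic work in information retrieval [1, 14] lists desirable properties on finite lists and checks known measures against them. Direct comparison of two lists has been proposed as an alternative to measures [5]. The closest precedents for our results come from other fields. Dembo and Peres [4] introduced the $F_\sigma$ criterion for deciding between two hypotheses. Mixture and consistency axioms lead to lexicographic representations in the theorems of Hausner [8] and Young [20]. Invariance axioms lead to exponential or power utilities [15, 17], and invariance under adding unanimous winners and losers leads to geometric scoring rules [11]. We use all of these ideas. They do not settle the questions above, because a test need not come from a numerical score, and because the verdict of standard NDCG is a discontinuous order on an infinite-dimensional space.

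### 1.1 Our Results

Throughout, a ranking measure is an arbitrary function of the ranked labels.

Theorem 1 answers the first question. A complete preference is the verdict of a measure exactly when it is a countable union of closed relations. This is also exactly when some procedure that sees both lists can decide it. The proof uses an ergodic argument to show that small estimation errors cannot create preference cycles. Completeness is essential (Proposition 1).

Theorem 2 answers the second question. We ask only that a verdict not change when both lists are merged with the same third list, or when irrelevant items are appended to both. The measure must then compare ranking functions by a DCG with a power or logarithmic discount, and break ties by further criteria of the same kind. We describe exactly which sequences of criteria occur. No continuity axiom is needed: the required regularity follows from the fact that the verdict is computed from samples.

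Theorem 3 answers the third question. Monotonicity and a preference for the top of the list restrict the exponents to $[0,1)$, the range that [19] proposed as feasible. If the preference for the top is bounded, only the verdict of standard NDCG remains. A different invariance singles out the area under the ROC curve (AUC) as the leading criterion (Theorem 4).

Section 2 gives definitions and Section 3 states the results. Appendices A–C prove the classification, and Appendices D and E prove the rest.

## 2 Preliminaries

A dataset $S_n$ consists of the first $n$ terms of an i.i.d. sequence $(X_i,Y_i)$, drawn from an arbitrary distribution on an arbitrary instance space. Until Section 3.4, labels lie in $\{0,1\}$. A ranking function $f$ sorts items by decreasing score. We assume that $f(X)$ has no atoms, which random tie-breaking ensures. Let $w^f\in\{0,1\}^n$ be the string of labels in ranked order.

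**Definition 1.** A *ranking measure* is any real function $\mathcal M$ on finite label strings. We write $\mathcal M(f,S_n)=\mathcal M(w^f)$.

This covers NDCG with any discount and any cut-off $k(n)$, as well as AUC, Average Precision and Expected Reciprocal Rank.

The *depth* of an item $x$ is $U^f(x)=\Pr[f(X)>f(x)]$, so $U^f(X)$ is uniform on $[0,1]$. The *relevance curve* of $f$ is
$$y^f(s)=\Pr[Y=1\mid U^f(X)=s].$$
In the notation of [19] this is $\overline y^f(1-s)$. Let $\mathcal C$ be the set of measurable functions $[0,1]\to[0,1]$, identified when equal almost everywhere, with the metric
$$\rho(y,y')=\sup_s\Big|\int_0^s(y-y')\Big|.$$
This metric induces the weak* topology of $L^\infty$, and $\mathcal C$ is compact. Ranking functions on the same distribution have curves with the same mean $p=\Pr[Y=1]$.

**Definition 2** (after [19]). We say that $f$ *consistently beats* $f'$ if, except with probability negligible in $N$, we have $\mathcal M(f,S_n)>\mathcal M(f',S_n)$ for all $n\ge N$. Negligible means $O(N^{-c})$ for every $c$. The measure $\mathcal M$ *has consistent distinguishability* if, for every distribution and every two ranking functions with different curves, one consistently beats the other.

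By a union bound, $f$ consistently beats $f'$ exactly when $\Pr[\mathcal M(f,S_n)\le\mathcal M(f',S_n)]$ is negligible in $n$. Unlike [19], we require the property for all curves, smooth or not. Proposition 2 checks that standard NDCG meets this requirement.

A *preference* is an irreflexive transitive relation $\succ$ on $\mathcal C$ that relates only curves of equal mean. It is *complete* if any two distinct curves of equal mean are comparable. A measure *respects* $\succ$ if $f$ consistently beats $f'$ whenever $y^f\succ y^{f'}$.

**Lemma 1.** *A measure with consistent distinguishability respects a unique complete preference.*

We call this preference the *verdict* of the measure. In particular, the winner does not depend on how the two ranking functions are correlated.

For a string $w$ of length $n$, let $y_w\in\mathcal C$ be equal to $w_r$ on $((r-1)/n,r/n]$.

**Lemma 2.** *For every $f$, we have $\rho(y_{w^f},y^f)\le n^{-1/3}$ except with negligible probability.*

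Both lemmas are proved in Appendix D.

## 3 Main Results

### 3.1 Arbitrary Ranking Measures

A *comparison procedure* sees the labels and both orderings of the items, may randomize, and names one of the two ranking functions. It *decides* $\succ$ if, whenever $y^f\succ y^{f'}$, it names $f$ except with negligible probability, in whichever order the two are presented.

**Theorem 1.** *For a complete preference $\succ$, the following are equivalent.*

1. *It is the verdict of a ranking measure with consistent distinguishability.*
2. *Some comparison procedure decides it.*
3. *It is an $F_\sigma$ subset of $\mathcal C\times\mathcal C$, that is, a countable union of closed sets.*

Appendix D contains the proof.

For example, take any sequence of continuous criteria on $\mathcal C$, linear or not, that separates curves. Their lexicographic order is $F_\sigma$, so a single ranking measure has it as its verdict.

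The equivalence of the first two statements depends on completeness.

**Proposition 1.** *There is a preference that a comparison procedure decides but that no ranking measure respects.*

Theorem 1 also limits how much a measure can favor the top. For continuous curves, NDCG with discount $r^{-1}$ converges to $y^f(0)$ [19, Theorem 5]. No way of breaking ties can give this criterion consistent distinguishability.

**Corollary 1.** *For every measure with consistent distinguishability, there are continuous curves with $y\succ y'$, $y(0)=0$ and $y'(0)=1$.*

### 3.2 Characterization of Feasible Ranking Measures

Consider two changes to a collection that should not affect which ranking function wins.

The first is to add a second collection, on which the two ranking functions agree, and to interleave the collections in proportion to their sizes. This means sorting all items by their depth within their own collection. If the added collection has curve $v$, then $y$ becomes $\lambda y+(1-\lambda)v$.

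The second is to add irrelevant items that both functions rank last. If the original items make up a fraction $c$ of the result, then $y$ becomes
$$T_cy(s)=y(s/c)\ \text{ for } s\le c,\qquad T_cy(s)=0\ \text{ for } s>c.$$

**Definition 3.** A verdict is *merge invariant* if $y\succ y'$ implies $\lambda y+(1-\lambda)v\succ\lambda y'+(1-\lambda)v$ for all $v\in\mathcal C$ and $\lambda\in(0,1)$. It is *padding invariant* if $y\succ y'$ implies $T_cy\succ T_cy'$ for all $c\in(0,1)$.

For $\beta<1$ and an integer $k\ge0$, define a discount and its DCG criterion by
$$d_{\beta,k}(s)=\int_s^1t^{-\beta-1}\log^k(1/t)\,dt,\qquad C_{\beta,k}(y)=\int_0^1y(s)\,d_{\beta,k}(s)\,ds.$$
Each $d_{\beta,k}$ is decreasing and integrable. We have $d_{\beta,0}(s)=(s^{-\beta}-1)/\beta$ for $\beta\neq0$, and $d_{0,0}(s)=\log(1/s)$.

**Definition 4.** A *schedule* is a sequence of exponents $\beta_\gamma<1$ and signs $\sigma_\gamma=\pm1$, indexed by the ordinals $\gamma$ below a countable ordinal $\theta$, such that
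$$\sum_{\gamma<\alpha}\min\Big\{1-\beta_\gamma,\ \frac1{1-\beta_\gamma}\Big\}$$
is finite for every $\alpha<\theta$ and infinite for $\alpha=\theta$. Let $k_\gamma$ be the number of earlier indices with exponent $\beta_\gamma$, which is finite. The schedule sets $y\succ y'$, for curves of equal mean, if the first nonzero term of
$$\big(\sigma_\gamma\,C_{\beta_\gamma,k_\gamma}(y-y')\big)_{\gamma<\theta}$$
is positive.

The simplest schedules are ordinary infinite sequences. Longer ones also occur, for example the exponents $-1,-4,-9,\dots$ followed by $0,0,0,\dots$.

**Theorem 2.** *The merge invariant and padding invariant verdicts of ranking measures with consistent distinguishability are exactly the relations defined by schedules. Different schedules define different verdicts.*

Appendix A contains the proof.

Thus every such measure, however it is computed, acts on large datasets as a hierarchy of DCGs. The proof shows the role of each assumption. Consistent distinguishability and merge invariance force the leading criterion to be a weighted sum with an *integrable* discount. Padding invariance makes this discount a power or a logarithm. Integrability then gives the bound $\beta<1$.

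### 3.3 Standard NDCG

We first place standard NDCG in the classification. The expansion in logarithmic moments behind the next statement is due to [19, Appendix B].

**Proposition 2.** *Standard NDCG has consistent distinguishability. Its verdict is defined by the schedule with $\beta_k=0$ and $\sigma_k=1$ for $k=0,1,2,\dots$*

So standard NDCG prefers the ranking function whose relevant items have the smaller geometric mean depth. It breaks ties by higher moments of the logarithm of depth.

Let $V=\{\Delta\in L^\infty[0,1]:\int\Delta=0\}$ be the space of changes to a curve, and put $G_\Delta(s)=\int_0^s\Delta$. For a merge invariant verdict, write $\Delta\succ\Delta'$ if $\frac12+\epsilon\Delta\succ\frac12+\epsilon\Delta'$ for small $\epsilon>0$. By Lemma 3 below, this is a total order on $V$, and $y\succ y'$ exactly when $y-y'\succ0$. Call $\Delta$ an *improvement* if $\Delta\succ0$.

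Let $R_c=c^{-1}T_c$. If $\Delta$ moves some relevant items from depth $s$ to depth $s'$, then $R_c\Delta$ moves equally many from $cs$ to $cs'$.

**Definition 5.** A merge invariant verdict is

- *monotone* if every nonzero $\Delta$ with $G_\Delta\ge0$ is an improvement;
- *top-heavy* if $R_c\Delta\succ\Delta$ for every improvement $\Delta$ and every $c\in(0,1)$;
- *bounded* if for every improvement $\Delta$ there is a number $K$ with $K\Delta\succ R_c\Delta$ for all $c\in(0,1)$.

Monotonicity says that higher precision at every depth wins. Top-heaviness says that moving items from depth 2% to 1% is worth more than moving them from 20% to 10%. Boundedness says that this advantage can always be offset by moving a fixed multiple as many items.

**Theorem 3.** *Let $\mathcal M$ be any ranking measure with consistent distinguishability.*

1. *If its verdict is merge invariant, monotone and top-heavy, then it is defined by a schedule with $\sigma_0=1$ and all exponents in $[0,1)$.*
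2. *Its verdict is merge invariant, monotone, top-heavy and bounded if and only if it equals the verdict of standard NDCG.*

Appendix E contains the proofs for this subsection and the next.

Uniqueness here concerns verdicts, since no requirement on verdicts can fix a formula. For example, all the discounts $\log^{-a}(1+r)$ with $a>0$ have the same verdict. The theorem also concerns a single ranking task, as in [19]. The normalization of NDCG cancels in that setting, although it matters when queries are averaged [10].

The classification also characterizes AUC. Call a verdict *prefix invariant* if it does not change when the same block of items is put at the top of both lists.

**Theorem 4.** *The verdict defined by a schedule is prefix invariant if and only if its exponents are $-1,-2,-3,\dots$*

The leading criterion is then $\int y(s)(1-s)\,ds=p(1-p)\,\mathrm{AUC}+p^2/2$. In particular, no verdict defined by a schedule is both prefix invariant and top-heavy.

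### 3.4 Results for General $\mathcal Y$

Let the labels be $0,1,\dots,q$, with $0$ meaning irrelevant. A curve is now a vector $(y_1,\dots,y_q)$, where $y_j(s)$ is the probability of label $j$ at depth $s$. Its mean is a vector, and $\rho$ is the maximum over coordinates. We attach no numerical gains to the labels. The product of a gain and a discount comes out as a conclusion.

**Theorem 5.** *Lemma 1 and Theorem 1 hold for every finite label set. If the verdict of a measure with consistent distinguishability is merge invariant and padding invariant, then there are $\beta<1$ and gains $g_1,\dots,g_q$, not all zero, such that for curves of equal mean*
$$\int_0^1\sum_{j=1}^qg_j\big(y_j(s)-y_j'(s)\big)\,d_{\beta,0}(s)\,ds>0\quad\Longrightarrow\quad y\succ y'.$$

For graded labels we determine only this leading criterion, not the full hierarchy of tie-breaking rules.

## Appendix A. Proof of Theorem 2: the Key Lemmas

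We state four lemmas and deduce the theorem from them. Their proofs are in Appendix B.

**Lemma 3.** *Let $\succ$ be a merge invariant verdict. There is a convex cone $\mathcal P\subset V$ such that*

- *$V$ is the disjoint union of $\mathcal P$, $-\mathcal P$ and $\{0\}$;*
- *$y\succ y'$ exactly when $y-y'\in\mathcal P$;*
- *$\mathcal P$ is a countable union of weak\* compact sets.*

For real $\Delta\in L^\infty[0,1]$ and $\operatorname{Re}\zeta>0$, put
$$\widehat\Delta(\zeta)=\int_0^1\Delta(s)s^{\zeta-1}ds.$$
This function is analytic and determines $\Delta$. It satisfies $|\widehat\Delta(\zeta)|\le\|\Delta\|_\infty/\operatorname{Re}\zeta$ and $\widehat{T_c\Delta}(\zeta)=c^\zeta\widehat\Delta(\zeta)$.

For a countable multiset $Z\subset(0,\infty)$, let $W(Z)$ consist of the $\Delta$ such that $\widehat\Delta$ vanishes on $Z$ with at least the given multiplicities. This subspace is weak* closed and invariant under each $T_c$. It lies in $V$ if $1\in Z$. Call $Z$ *thin* if $\sum_{z\in Z}\min\{z,1/z\}<\infty$.

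The next lemma is the Müntz theorem for $L^1$ (see [2]), with multiplicities.

**Lemma 4.** *If $Z$ is not thin, then $W(Z)=\{0\}$. If $Z$ is thin, then it is the exact zero multiset of $\widehat\Delta$ for some $\Delta$.*

The main step is the following.

**Lemma 5.** *Let $\mathcal P$ be as in Lemma 3, let $Z$ be thin with $1\in Z$, and put $W=W(Z)$. There is $\psi\in L^1[0,1]$ such that the functional $\ell(\Delta)=\int\psi\Delta$ on $W$ is nonzero, and $\ell(\Delta)>0$ implies $\Delta\in\mathcal P$. The linear functionals on $W$ that are nonnegative on $\mathcal P\cap W$ are exactly the nonnegative multiples of $\ell$.*

**Lemma 6.** *Let $\ell$ be a nonzero functional on $W(Z)$ given by an $L^1$ function. Suppose that for every $c\in(0,1]$ there is a number $a(c)$ with $\ell\circ T_c=a(c)\ell$. Then $a(c)=c^z$ for some $z>0$, and $\ell(\Delta)$ is a constant multiple of $\widehat\Delta^{(j)}(z)$, where $j$ is the multiplicity of $z$ in $Z$.*

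**Proof of Theorem 2.** For $\Delta\in V$, put $H_\Delta(\beta)=C_{\beta,0}(\Delta)$. The definitions give
$$\beta H_\Delta(\beta)=\widehat\Delta(1-\beta),\qquad H_\Delta^{(k)}(\beta)=C_{\beta,k}(\Delta),\qquad H_{T_c\Delta}(\beta)=c^{1-\beta}H_\Delta(\beta).\tag{1}$$

Given exponents $(\beta_\gamma)_{\gamma<\alpha}$, let $Z_\alpha$ consist of the numbers $1-\beta_\gamma$ and one extra copy of $1$. Put $W_\alpha=W(Z_\alpha)$. Two facts follow from (1) and the Leibniz rule.

(i) $W_\alpha$ is the set of $\Delta\in V$ on which all criteria of index below $\alpha$ vanish.

(ii) Suppose that $Z_\alpha$ is thin, that $\beta<1$ occurs $k$ times among the given exponents, and that $1-\beta$ has multiplicity $j$ in $Z_\alpha$. Then on $W_\alpha$, the quantity $\widehat\Delta^{(j)}(1-\beta)$ is a fixed nonzero multiple of $C_{\beta,k}(\Delta)$.

*Every invariant verdict has a schedule.* We choose $(\beta_\alpha,\sigma_\alpha)$ by transfinite recursion, continuing as long as $Z_\alpha$ is thin. Take $\ell$ from Lemma 5 for $W_\alpha$. By padding invariance, $T_c$ maps $\mathcal P\cap W_\alpha$ into itself. Hence $\ell\circ T_c$ is nonnegative there and is a multiple of $\ell$. By Lemma 6 and (ii), there are $\beta_\alpha<1$ and $\sigma_\alpha=\pm1$ such that $\ell$ is a positive multiple of $\sigma_\alpha C_{\beta_\alpha,k_\alpha}$ on $W_\alpha$.

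The recursion stops at a countable ordinal $\theta$. Otherwise there would be uncountably many terms in the sum of Definition 4, so infinitely many would exceed some fixed positive number, and some countable initial sum would already diverge.

We have thus built a schedule, and $W_\theta=\{0\}$ by Lemma 4. Every nonzero $\Delta\in V$ therefore has a first nonvanishing criterion, say of index $\alpha$. Then $\Delta\in W_\alpha$, and Lemma 5 shows that the sign of this criterion decides whether $\Delta\in\mathcal P$.

*Every schedule defines an invariant verdict.* The relation is lexicographic in linear functionals, so it is a merge invariant preference. It is complete by (i) and Lemma 4. By (1), $T_c$ preserves the index $\gamma$ of the first nonvanishing criterion and multiplies its value by $c^{1-\beta_\gamma}$. This gives padding invariance.

Each criterion is continuous on $\mathcal C$. The pairs $y\succ y'$ decided at a given index thus form the intersection of a closed set and an open set. There are countably many indices, so the relation is $F_\sigma$, and Theorem 1 applies.

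*The schedule is unique.* By Lemma 4 and (ii), the criterion of index $\alpha$ in any schedule is nonzero on $W_\alpha$. Suppose two schedules define the same verdict and agree below $\alpha$. Whether they end at $\alpha$ depends only on this common part. If they continue, their signed criteria of index $\alpha$ are nonnegative on $\mathcal P\cap W_\alpha$, so they are positive multiples of each other by Lemma 5. Composing with $T_c$ shows that the exponents agree, and then so do the signs. ∎

## Appendix B. Proofs of the Key Lemmas

**Proof of Lemma 3.** Let $\mathcal P=\{t(y-y'):t>0,\ y\succ y'\}$. Suppose that $y\succ y'$, $v'\succ v$ and $y-y'=t(v-v')$ with $t>0$. For $\lambda=1/(1+t)$, merge invariance gives
$$\lambda y+(1-\lambda)v'\ \succ\ \lambda y'+(1-\lambda)v'\ \succ\ \lambda y'+(1-\lambda)v.$$
The two ends are equal, which is impossible. Hence $\mathcal P\cap-\mathcal P=\emptyset$, and by completeness $y\succ y'$ exactly when $y-y'\in\mathcal P$.

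Comparing $\frac12+\epsilon\Delta$ with $\frac12$ shows that every nonzero $\Delta\in V$ lies in $\mathcal P\cup-\mathcal P$. If $\Delta,\Delta'\in\mathcal P$, then $\frac12+\epsilon\Delta+\epsilon\Delta'\succ\frac12+\epsilon\Delta\succ\frac12$, so $\Delta+\Delta'\in\mathcal P$.

By Theorem 1, $\succ$ is a union of compact sets $K_i$. Then $\mathcal P$ is the union, over positive integers $i$ and $j$, of the weak* compact sets $\{j(y-y'):(y,y')\in K_i\}$. ∎

**Proof of Lemma 4.** Let $\Delta\in W(Z)$ be nonzero. As in [18], we pass to smaller domains. Both $\widehat\Delta(\zeta)$ and $\zeta^{-2}\widehat\Delta(1/\zeta)$ are nonzero analytic functions bounded by $2\|\Delta\|_\infty$ on $\operatorname{Re}\zeta>\frac12$. The Blaschke condition for the first gives $\sum_{z\ge1}1/z<\infty$. For the second it gives $\sum_{z\le1}z<\infty$. So $Z$ is thin.

If $Z$ is thin, let $B$ be the Blaschke product of the right half-plane with zeros $Z$, normalized to be real on the real axis. By the Paley–Wiener theorem, $B(\zeta)/(1+\zeta)^2$ is the Laplace transform of a real function $g\in L^2(0,\infty)$. Its boundary values are integrable, so $g$ is bounded. Take $\Delta(s)=g(\log(1/s))$. ∎

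For Lemma 5 we use two published theorems.

- **Odell and Rosenthal [16].** Let $E$ be a separable Banach space. If $\ell\in E^{**}$ is of the first Baire class on the closed unit ball of $E^*$ with its weak* topology, then $\ell$ is the weak* limit of a sequence in $E$.
- **Godefroy [6].** Let $N$ be a closed subspace of $L^1$ of a probability space. If the closed unit ball of $N$ is closed under convergence in measure, then every weakly Cauchy sequence in $L^1/N$ converges weakly.

Let $N(Z)$ be the closed span in $L^1[0,1]$ of the functions $s^{z-1}\log^j(1/s)$, where $z\in Z$ and $j$ is less than its multiplicity. Then $W(Z)$ is the annihilator of $N(Z)$, and so it is the dual of $L^1/N(Z)$. The following claim is proved in Appendix C.

**Claim 1.** *If $Z$ is thin, the closed unit ball of $N(Z)$ is closed under convergence in measure.*

**Proof of Lemma 5.** By Lemma 4, $W$ is a nonzero Banach space. By Lemma 3, $\mathcal P\cap W$ is a countable union of norm-closed sets, and it covers $W$ together with its negative and $\{0\}$. Baire's theorem shows that $\mathcal P\cap W$ has nonempty interior in $W$.

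This set is convex and does not contain $0$. The Hahn–Banach theorem therefore gives a nonzero bounded functional $\ell$ on $W$ that is nonnegative on it. If $\ell(\Delta)>0$, then $-\Delta\notin\mathcal P$ and $\Delta\ne0$, so $\Delta\in\mathcal P$.

Fix $e\in W$ with $\ell(e)=1$. Let $\ell'$ be linear and nonnegative on $\mathcal P\cap W$. If $\ell(\Delta)=0$, then $e+t\Delta\in\mathcal P$ for all real $t$, which forces $\ell'(\Delta)=0$. Hence $\ell'=\ell'(e)\ell$ with $\ell'(e)\ge0$.

It remains to show that $\ell$ is given by an $L^1$ function. For every real $r$,
$$\{\Delta\in W:\ell(\Delta)>r\}=\bigcup_{t\in\mathbb Q,\ t>r}\big(te+(\mathcal P\cap W)\big).$$
This is a weak* $F_\sigma$ set, and by symmetry so is $\{\ell<r\}$. Thus the preimage of every open set is $F_\sigma$. It follows that $\ell$ is of the first Baire class on the unit ball of $W$, which is weak* compact and metrizable.

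By the theorem of Odell and Rosenthal, $\ell$ is the pointwise limit on $W$ of a sequence in $L^1/N(Z)$. This sequence is weakly Cauchy. By Claim 1 and Godefroy's theorem it has a weak limit in $L^1/N(Z)$, and any representative $\psi$ of that limit gives $\ell$. ∎

**Proof of Lemma 6.** Take $e$ with $\ell(e)=1$, so that $a(c)=\ell(T_ce)$. The functions $T_ce$ are uniformly bounded, depend continuously on $c$ in measure, and tend to $0$ in measure as $c\to0$. So $a$ is continuous and tends to $0$ at $0$. Also $a(1)=1$ and $a(cc')=a(c)a(c')$. Therefore $a(c)=c^z$ with $z>0$.

It suffices to show that $\ell(\Delta)=0$ whenever $\Delta\in W(Z)$ and $\widehat\Delta^{(j)}(z)=0$. For such $\Delta$, the transform vanishes at $z$ to order at least $j+1$. Put
$$\Gamma(s)=s^{-z}\int_0^s\Delta(t)\,t^{z-1}dt.$$
Then $|\Gamma|\le\|\Delta\|_\infty/z$, and Fubini's theorem gives
$$\widehat\Gamma(\zeta)=\frac{\widehat\Delta(z)-\widehat\Delta(\zeta)}{\zeta-z}=-\frac{\widehat\Delta(\zeta)}{\zeta-z}.$$
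Hence $\Gamma\in W(Z)$. Moreover
$$\int_{1/2}^1c^{-z-1}\,T_c\Delta\,dc=2^zT_{1/2}\Gamma-\Gamma,$$
because both sides have transform $(2^{z-\zeta}-1)\widehat\Gamma(\zeta)$. Integrate this identity against the $L^1$ function that gives $\ell$. The left side yields $\ell(\Delta)\log2$, and the right side yields $0$. ∎

## Appendix C. Proofs of the Technical Claims

The map $\psi\mapsto\varphi(u)=e^{-u}\psi(e^{-u})$ is an isometry from $L^1[0,1]$ onto $L^1(0,\infty)$, and it preserves almost everywhere convergence. It sends $N(Z)$ to the closure of the linear span $\mathcal E$ of the corresponding functions $u^je^{-zu}$. Claim 1 rests on the following estimate, which is in the spirit of [3].

**Claim 2.** *Let $Z$ be thin and $a>0$. There is a constant $C_a$, depending only on $Z$ and $a$, such that*
$$|\varphi''(u)|\le C_a\,u^{-3/2}\,\|\varphi\|_1\qquad\text{for all }\varphi\in\mathcal E\text{ and }u\ge a.$$

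**Proof of Claim 2.** Assume $\|\varphi\|_1=1$. The function $\Phi(\zeta)=\int_0^\infty\varphi(u)e^{\zeta u}du$, defined for $\operatorname{Re}\zeta\le0$, extends to a rational function that vanishes at infinity. Its poles form a finite sub-multiset $Z'$ of $Z$, and $|\Phi|\le1$ on the imaginary axis.

Apply the maximum principle in the right half-plane to $\Phi(\zeta)\prod_{z\in Z'}\frac{\zeta-z}{\zeta+z}$. For $\zeta=\xi+i\tau$ with $0<\xi\le|\tau|$, this gives
$$|\Phi(\zeta)|\le\prod_{z\in Z'}\Big(1+\frac{4\xi z}{(\xi-z)^2+\tau^2}\Big)^{1/2}\le e^{6\xi S(\tau)},\qquad S(\tau)=\sum_{z\in Z}\frac z{z^2+\tau^2}.$$
The second inequality uses $z^2+\tau^2\le3((\xi-z)^2+\tau^2)$. Since $Z$ is thin, $S(1)<\infty$ and $S(\tau)\to0$ as $|\tau|\to\infty$. Also $\tau^2S(\tau)\le S(1)$ for $|\tau|\le1$.

Let $\Lambda$ be the curve $\xi=\min\{\tau^2,|\tau|\}$, oriented upward. All poles lie to its right, so the residue theorem gives, for $u>0$,
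$$\varphi''(u)=\frac1{2\pi i}\int_\Lambda\zeta^2\,\Phi(\zeta)\,e^{-\zeta u}\,d\zeta.$$
On the part $|\tau|\le1$ we have $|\Phi|\le e^{6S(1)}$. Its contribution is at most a constant times $\int_0^\infty\tau^2e^{-u\tau^2}d\tau=O(u^{-3/2})$.

On the part $|\tau|\ge1$ we have $|\Phi|\le C'_ae^{a|\tau|/2}$. For $u\ge a$ its contribution is at most a constant times $\int_0^\infty\tau^2e^{-u\tau/2}d\tau=O(u^{-3})$. Since $u^{-3}\le a^{-3/2}u^{-3/2}$, the claim follows. ∎

**Proof of Claim 1.** Take a sequence in the unit ball of $N(Z)$ that converges in measure. After approximating its terms and passing to a subsequence, we have $\varphi_i\in\mathcal E$ with $\|\varphi_i\|_1\le1$ and $\varphi_i\to\varphi$ almost everywhere, where $\varphi$ corresponds to the limit. By Fatou's lemma, $\|\varphi\|_1\le1$.

For $a,h>0$, the functions
$$\varphi_i(u+a)-2\varphi_i(u+a+h)+\varphi_i(u+a+2h)$$
belong to $\mathcal E$. By Claim 2 they are dominated by the integrable function $C_ah^2(u+a)^{-3/2}$. So they converge in $L^1$, and the same expression formed from $\varphi$ lies in $\overline{\mathcal E}$.

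As $h\to\infty$, its last two terms tend to $0$ in $L^1(0,\infty)$. Thus $\varphi(\cdot+a)\in\overline{\mathcal E}$. Letting $a\to0$ gives $\varphi\in\overline{\mathcal E}$. ∎

## Appendix D. Proofs for Arbitrary Ranking Measures

This appendix does not use Appendices A–C.

Finitely many curves $y_i$ with a common mean $p\in(0,1)$ have the following *independent realization*. Draw $Y$ with $\Pr[Y=1]=p$. Given $Y$, draw the coordinates of $X$ independently, the $i$th with density $y_i/p$ if $Y=1$ and $(1-y_i)/(1-p)$ if $Y=0$. Sorting by increasing $i$th coordinate is a ranking function with curve $y_i$. Given the number $m$ of relevant items, the ranked label strings are independent.

In every realization, the string of a ranking function with curve $y$ has the law
$$P_y(w)=n!\int_{s_1<\dots<s_n}\prod_{r=1}^ny(s_r)^{w_r}\big(1-y(s_r)\big)^{1-w_r}\,ds.\tag{2}$$
This is continuous in $y\in\mathcal C$, because products in separate variables of bounded weak* convergent sequences converge weak*.

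**Proof of Lemma 1.** For distinct curves of equal mean, set $y\succ y'$ if the first consistently beats the second in the independent realization. Exactly one of $y\succ y'$ and $y'\succ y$ holds. The independent realization of three curves shows that $\succ$ is transitive.

Let $y\succ y'$, and let $M,M'$ be the two values of the measure on $S_n$. Put $\delta(m)=\Pr[M\le M'\mid m]$ in the independent realization, so that $\mathbb E\,\delta(m)$ is negligible. If $\delta(m)<1$, let $t$ be the least value with $\Pr[M\le t\mid m]>\sqrt{\delta(m)}$. By minimality and independence,
$$\Pr[M<t\mid m]\le\sqrt{\delta(m)},\qquad\Pr[M'\ge t\mid m]\le\sqrt{\delta(m)}.$$
By (2), these two bounds hold in every realization of the two curves. So in every realization $\Pr[M\le M']\le2\sqrt{\mathbb E\,\delta(m)}$, which is negligible. Thus the measure respects $\succ$. It respects no other complete preference, because two ranking functions cannot consistently beat each other. ∎

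**Proof of Lemma 2.** Let $U_i=U^f(X_i)$ and $\delta=n^{-1/3}/3$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality [13] to the $U_i$, and to the variables equal to $U_i$ if $Y_i=1$ and to $2$ otherwise. With probability at least $1-4e^{-2n\delta^2}$, for all $t\in[0,1]$,
$$\Big|\tfrac1n\#\{i:U_i\le t\}-t\Big|\le\delta,\qquad\Big|\tfrac1n\#\{i:U_i\le t,\ Y_i=1\}-\int_0^ty^f\Big|\le\delta.$$
Taking $t$ to be the $r$th smallest $U_i$ gives $|\int_0^{r/n}(y_{w^f}-y^f)|\le2\delta$. Hence $\rho(y_{w^f},y^f)\le2\delta+1/n\le n^{-1/3}$ for $n\ge6$. ∎

For $K\subset\mathcal C\times\mathcal C$, let $K^\eta$ be the set of pairs that are within distance $\eta$, in each coordinate, of a pair in $K$. The next lemma is related to the structure theory of Borel orders [7], but we prove it directly.

**Lemma 7.** *Let $\succ$ be a complete preference that is a Borel set, and let $K$ be a compact subset of $\succ$. Then for some $\eta>0$ the directed graph $K^\eta$ has no cycle or loop.*

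**Proof.** Suppose not. Then every $K^\eta$ has an infinite walk. By compactness of $\mathcal C^{\mathbb N}$, the set
$$\Omega=\{(y_0,y_1,\dots):(y_i,y_{i+1})\in K\text{ for all }i\}$$
is nonempty. It is compact and the shift maps it into itself, so it carries an ergodic invariant probability measure. Let $\nu$ be the law of $y_0$ under this measure.

The mean of $y_0$ is shift invariant, hence almost surely constant. The measure $\nu$ has no atoms, because by Poincaré recurrence an atom would give $y_0=y_j$ for some $j\ge1$, whereas $y_0\succ y_j$. So independent draws from $\nu$ are almost surely distinct and comparable.

Put $F(y)=\nu\{y':y\succ y'\}$. By transitivity $F(y_0)\ge F(y_1)$. The two sides have the same law, so they are equal almost surely. By ergodicity, $F$ is constant $\nu$-almost everywhere.

On the other hand, $\int F^j\,d\nu$ is the probability that the first of $j+1$ independent draws is the best, which is $1/(j+1)$. Thus $F$ has variance $\frac13-\frac14>0$, a contradiction. ∎

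**Proof of Theorem 1.** Statement 1 implies statement 2, by comparing the two values of the measure.

*2 implies 3.* Let $\pi_n(y,y')$ be the probability that the procedure names the first function in the independent realization. Two strings $w,w'$ with $m$ ones each occur with probability
$$\frac{P_y(w)\,P_{y'}(w')}{\binom nm p^m(1-p)^{n-m}}.$$
Given the strings, the labels and orderings are uniform over the compatible configurations. Hence $\pi_n$ is continuous on pairs with a common mean in $(0,1)$. By completeness, $\succ$ is the union over $j$ of the closed sets
$$\Big\{(y,y'):\ \int y=\int y'\in\big[\tfrac1j,1-\tfrac1j\big],\ \ \rho(y,y')\ge\tfrac1j,\ \ \pi_n(y,y')\ge\tfrac12\text{ for all }n\ge j\Big\}.$$

*3 implies 1.* Write $\succ$ as an increasing union of compact sets $K_j$, and take $\eta_j$ from Lemma 7. For large $n$, let $j=j(n)$ be the largest index at most $n$ with $\eta_j\ge n^{-1/3}$. Then $j(n)\to\infty$.

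On strings of length $n$, draw an edge $w\to w'$ if $(y_w,y_{w'})\in K_j^{\eta_j}$. This finite graph is acyclic. Let $\mathcal M(w)$ be the length of the longest path starting at $w$, so that $\mathcal M$ strictly decreases along edges. For the remaining small $n$, set $\mathcal M=0$.

If $y^f\succ y^{f'}$, this pair lies in $K_{j(n)}$ for all large $n$. By Lemma 2, $w^f\to w^{f'}$ is then an edge except with negligible probability. So $f$ consistently beats $f'$. ∎

**Proof of Proposition 1.** By [12], there are free generators $a_1,a_2,a_3$ of a subgroup of $SO(3)$ such that averaging over the six elements $a_i^{\pm1}$ has norm at most $\sqrt5/3$ on mean-zero functions on the sphere. The same holds on $SO(3)$, since every irreducible representation occurs on the sphere. Applying this to $\mathbf 1_A-\frac12$ shows that every set $A$ of Haar measure $|A|=\frac12$ satisfies
$$\sum_{i=1}^3|A\setminus a_i^{-1}A|\ge\kappa:=\frac{3-\sqrt5}4.\tag{3}$$

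For a matrix $x\in SO(3)$ with entries $x_1,\dots,x_9$, let $v_x(s)=\frac12+\frac1{18}\sum_jx_j\cos(2\pi js)$. This embeds $SO(3)$ continuously in the curves of mean $\frac12$. Set $v_{ax}\succ v_x$ for every nonempty product $a$ of the generators, without inverses. By freeness, this is a preference.

The pairs given by products of length at most $j$ form a compact set $K_j$ that is disjoint from its transpose. Choose $\eta_j>0$ so that $K_j^{\eta_j}$ is also disjoint from its transpose, and define $j(n)$ as above. Name the first function exactly when the pair of empirical curves lies in $K_{j(n)}^{\eta_{j(n)}}$. By Lemma 2, this procedure decides $\succ$.

Suppose a measure respects $\succ$. Let $\mu(x)$ be the lower median of its value under $v_x$, given $n$ and the number $m$ of relevant items. If $\mu(a_ix)\le\mu(x)$, the measure fails on this pair with conditional probability at least $\frac14$ in the independent realization. The failure probability tends to $0$ for each $x$, and hence on average over $x$. The law of $m$ does not depend on $x$, so for some $n$ and $m$,
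$$\sum_{i=1}^3\big|\{x:\mu(a_ix)\le\mu(x)\}\big|<\kappa.$$
Choose a number $t$ and a set $A$ with $|A|=\frac12$ and $\{\mu>t\}\subset A\subset\{\mu\ge t\}$. If $x\in A$ and $a_ix\notin A$, then $\mu(a_ix)\le\mu(x)$. This contradicts (3). ∎

**Proof of Corollary 1.** The pairs of distinct curves of mean $\frac12$ form a locally compact metric space. By Theorem 1, it is covered by countably many closed sets, on each of which the winner is fixed. By Baire's theorem and symmetry, $y\succ y'$ holds throughout some nonempty open set of such pairs.

Continuous curves of mean $\frac12$ with a prescribed value at $0$ are dense among the curves of mean $\frac12$. To see this, approximate in $L^1$, then correct the mean by mixing with a fixed continuous curve that has the same value at $0$. So the open set contains the required pair. ∎

## Appendix E. Proofs for Standard NDCG, AUC and General $\mathcal Y$

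By Fubini's theorem, for $\Delta\in V$,
$$C_{\beta,k}(\Delta)=\int_0^1G_\Delta(s)\,s^{-\beta-1}\log^k(1/s)\,ds.\tag{4}$$

**Proof of Proposition 2.** Let $\Delta=y^f-y^{f'}\ne0$, and let $G=G_\Delta$, extended by zero beyond $1$. Then $G$ is 1-Lipschitz and $|G(s)|\le s$. Since $H_\Delta$ is analytic and nonzero, there is a least $k$ with $C_{0,k}(\Delta)\neq0$.

The two lists have the same normalization, so it suffices to find the sign of the difference $E_n$ of their DCG values. Put $B_r=\sum_{i\le r}(w_i^f-w_i^{f'})$, so that $B_n=0$. Summation by parts gives
$$E_n=\int_2^{n+1}\frac{B_{\lfloor x\rfloor-1}}{x\log^2x}\,dx.$$
By Lemma 2, except with negligible probability, $B_{\lfloor x\rfloor-1}=nG(x/n)+O(n^{2/3})$ uniformly in $x$. The weight $1/(x\log^2x)$ is integrable on $[2,\infty)$, and $n|G(x/n)|\le\sqrt n$ for $x\le\sqrt n$. With $L=\log n$ and $u=\log(1/s)$, we obtain
$$E_n=n\int_{n^{-1/2}}^1\frac{G(s)}{s\,(L-u)^2}\,ds+O(n^{2/3}).$$
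On this range $0\le u\le L/2$, so
$$(L-u)^{-2}=\sum_{j=0}^k\frac{(j+1)u^j}{L^{j+2}}+O\Big(\frac{u^{k+1}}{L^{k+3}}\Big).$$
Extending the integral of $G(s)u^j/s$ to $[0,1]$ changes it by $O(n^{-1/2}L^j)$. Hence, by (4),
$$E_n=\frac n{L^{k+2}}\Big((k+1)\,C_{0,k}(\Delta)+O(1/L)\Big).$$
For large $n$ this has the sign of $C_{0,k}(\Delta)$. ∎

For the discount $\log^{-a}(1+r)$, the same proof applies with $a(L-u)^{-a-1}$ in place of $(L-u)^{-2}$. Its Taylor coefficients in $u$ are also positive, so the verdict is the same.

**Proof of Theorem 3.** *Part 1.* If $\Delta\succ0$, then $R_c\Delta\succ\Delta\succ0$, so $T_c\Delta\succ0$. Thus the verdict is padding invariant, and Theorem 2 gives a schedule. By (4), monotonicity forces $\sigma_0=1$.

Fix an index $\gamma$. The criterion of index $\gamma$ is nonzero on $W_\gamma$, so some improvement $\Delta$ is decided at $\gamma$. By (1),
$$H_{R_c\Delta}(\beta)=c^{-\beta}H_\Delta(\beta).\tag{5}$$
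All earlier criteria therefore vanish on $R_c\Delta-\Delta$, and the signed criterion of index $\gamma$ is $c^{-\beta_\gamma}-1$ times a positive number. Top-heaviness forces $\beta_\gamma\ge0$.

*Part 2.* Assume all four properties. For the same $\Delta$, the earlier criteria vanish on $K\Delta-R_c\Delta$, and the signed criterion of index $\gamma$ is $K-c^{-\beta_\gamma}$ times a positive number. Letting $c\to0$, boundedness forces $\beta_\gamma\le0$. So all exponents are $0$, the schedule is an ordinary infinite sequence, and its $k$th signed criterion is $\sigma_kH_\Delta^{(k)}(0)$.

Let $\Delta$ be decided at index $k$. By (5), $R_c\Delta-\Delta$ is decided at index $k+1$, and
$$C_{0,k+1}(R_c\Delta-\Delta)=(k+1)\log(1/c)\,C_{0,k}(\Delta).\tag{6}$$
Top-heaviness gives $\sigma_{k+1}=\sigma_k$, so all signs are $1$. By Proposition 2, this is the verdict of standard NDCG.

Conversely, that verdict is merge invariant by Theorem 2, monotone by (4) and top-heavy by (6). It is bounded with $K=2$ by (5). ∎

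**Proof of Theorem 4.** A common prefix occupying the depths $[0,1-c]$ turns $\Delta$ into the function $T'_c\Delta$, equal to $\Delta((s-1+c)/c)$ on $[1-c,1]$ and to zero elsewhere. This map multiplies the first nonzero moment $\int\Delta(s)s^j\,ds$ by $c^{j+1}$ and keeps the earlier moments zero. So schedules with exponents $-1,-2,\dots$ are prefix invariant.

Conversely, assume prefix invariance, and suppose that $\beta_i=-i-1$ for all $i<j$. Then $W_j$ is the annihilator of the polynomials of degree at most $j$, and $T'_c$ preserves both $W_j$ and $\mathcal P$. Let $d$ be the discount of index $j$. By Lemma 5, there is a number $a$ such that
$$c\,d(1-c+ct)-a\,d(t)$$
annihilates $W_j$, and so is a polynomial of degree at most $j$.

We have $d'(t)=-t^{-\beta_j-1}$, with an extra factor $\log(1/t)$ exactly when $\beta_j\in\{-1,\dots,-j\}$. In both cases $d^{(j+1)}(t)$ is a nonzero multiple of $t^b$, where $b=-\beta_j-j-1$. Differentiating $j+1$ times gives $c^{j+2}(1-c+ct)^b=at^b$ on $(0,1)$. This forces $b=0$, that is, $\beta_j=-j-1$. By induction this holds for every finite $j$. The schedule ends there, because $\sum_j1/(j+2)=\infty$. ∎

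**Proof of Theorem 5.** In Appendix D, let $m$ be the vector of label counts. Given label $j$, draw each coordinate with density proportional to the probability of $j$ along the corresponding curve. Apply Lemma 2 to each label separately, with $\delta$ unchanged. In the proof that 2 implies 3, take the union also over the possible supports of the label distribution, and require each label in the support to have probability at least $1/j$. The proofs of Lemma 1, Lemma 7 and Theorem 1 are otherwise unchanged.

The proof of Lemma 3, with the constant curve $1/(q+1)$ in place of $\frac12$, gives a cone $\mathcal P\subset V^q$. The space $V^q$ is the annihilator of a finite-dimensional subspace of $L^1([0,1]\times\{1,\dots,q\})$. The unit ball of that subspace is compact, hence closed in measure. So the proof of Lemma 5 gives a nonzero functional $\ell(\Delta)=\sum_j\ell_j(\Delta_j)$, with each $\ell_j$ given by an $L^1$ function, such that $\ell(\Delta)>0$ implies $\Delta\in\mathcal P$.

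Padding invariance gives $\ell\circ T_c=a(c)\ell$, and so $\ell_j\circ T_c=a(c)\ell_j$ for every $j$. Apply Lemma 6 with $Z=\{1\}$ to each nonzero $\ell_j$. It gives $a(c)=c^{1-\beta}$ for one $\beta<1$, and, by fact (ii) of Appendix A, $\ell_j=g_jC_{\beta,0}$ for all $j$. ∎
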